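# The sequential cost of marginal likelihood estimation from posterior draws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many estimators of the marginal likelihood, including the modified power-posterior algorithms of Li, Wang and Yu (2023), add one batch of likelihood evaluations to a posterior sample in order to avoid running further Markov chains. This paper studies how far that strategy can go for $q$-dimensional strongly log-concave posteriors with known mode and a fixed bound on the condition number. An estimator receives $N$ independent exact posterior draws. It evaluates the log posterior kernel and its gradient at these draws and at $N$ further points, chosen in $r$ successive batches. For fixed $r$ and large $q$, the worst-case $N$ needed to estimate the log marginal likelihood to unit error lies between $\exp(q^{1/(500r)})$ and $\exp(Cq^{1/(2r+1)}\ln^2q)$. Without the draws it is exponential in $q$. For $q^{\ln q}\le N\le e^q$, the least number of batches has exact order $\ln q/\ln\ln N$. At a sufficiently large polynomial cost, its order is between $\ln q/\ln\ln q$ and $\ln q$. The upper bounds come from an explicit algorithm. The lower bounds apply to every estimator and allow exact derivatives of all orders.

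*JEL classification:* C11, C15

*Keywords:* Bayes factor; Marginal likelihood; Power posteriors; Importance sampling; Parallel computation; Minimax lower bound

## 1. Introduction

Bayesian model comparison rests on marginal likelihoods. By the time a researcher needs one, a posterior sample has usually been obtained. It is natural to hope that this sample has already paid for the difficult part of the computation.

Thermodynamic integration (TI; Friel and Pettitt, 2008) and steppingstone sampling (SS; Xie et al., 2011) make little use of it, because they run a new chain for each power posterior. Li, Wang and Yu (2023), henceforth LWY, remove these chains. They dilate the posterior draws, evaluate the likelihood at the resulting points, and apply importance weights. Their theory keeps the number of parameters fixed.

This leaves a basic question open. Can some transformation of the posterior draws replace the additional chains at a cost polynomial in the number $q$ of parameters? If not, how much sequential work remains, and how much do the draws save?

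We answer these questions for strongly log-concave posteriors with known mode and bounded condition number, taking the draws to be exact and independent. Sequential work is measured by the number $r$ of batches of evaluations. Cost is measured by the number $N$ of draws and evaluations. There are three results.

First, no fixed number of batches suffices at polynomial cost. For fixed $r$ and large $q$, every estimator needs more than $\exp(q^{1/(500r)})$ draws or evaluations in the worst case. This holds even if the negative Hessian of the log posterior is everywhere within $1/\ln q$ of the identity. The case $r=1$ covers the LWY algorithms and every other way of transforming and reweighting the draws in one pass.

Second, the draws are nevertheless valuable. For fixed $r$, we give an algorithm of cost $\exp(Cq^{1/(2r+1)}\ln^2q)$, whereas the cost without draws exceeds $\exp(c^rq)$.

Third, these bounds determine the least number of batches up to a constant factor. It is of order $\ln q/\ln\ln N$ throughout $q^{\ln q}\le N\le e^q$.

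Section 2 reviews existing methods and defines the framework. Section 3 presents the algorithm. Section 4 states the theorems, Section 5 gives examples, and Section 6 concludes. The proofs are in the appendix.

Throughout, $\varphi_q$ is the $N(0,I_q)$ density and $\varphi=\varphi_1$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix or multilinear form, and $z^+=\max(z,0)$. Positive constants $c,C$ may change between lines. They depend at most on the number $\delta$ of Assumption 1, and are absolute in Appendices A.2, A.4 and A.5.

## 2. Review of marginal likelihood estimation based on posterior output

### 2.1. TI and TI-LWY algorithms

The marginal likelihood is $m(\mathbf y)=\int p(\mathbf y|\theta)p(\theta)\,d\theta$. TI uses the identity

$$\ln m(\mathbf y)=\int_0^1E_b\ln p(\mathbf y|\theta)\,db,$$

where $E_b$ refers to the density proportional to $p(\mathbf y|\theta)^bp(\theta)$. The TI-LWY algorithm estimates $E_b$ by reweighting the points $\bar\theta+b^{-1/2}(\theta_j-\bar\theta)$, where the $\theta_j$ are posterior draws with mean $\bar\theta$. For very small $b$ it uses prior draws. Thus every evaluation point is known as soon as the draws are.

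### 2.2. A common framework

**Assumption 1.** The posterior kernel is $p(\mathbf y|\theta)p(\theta)=e^{f(\theta)}\varphi_q(\theta)$ with $f\in\mathcal F_\delta$, where $0<\delta<1$ and

$$\mathcal F_\delta=\{f\in C^2(\mathbb R^q):\ f(0)=0,\ \nabla f(0)=0,\ \|\nabla^2f\|\le\delta\text{ everywhere}\}.$$

Suppose that a negative log posterior has known mode and Hessian between $\alpha I_q$ and $\kappa\alpha I_q$. A translation, a rescaling and division by a known constant then give Assumption 1 with $\delta=(\kappa-1)/(\kappa+1)$. We write $m_f=\int e^f\varphi_q$ and $\pi_f=e^f\varphi_q/m_f$.

**Definition 2.1.** An *evaluation* at $\theta$ returns $f(\theta)$ and $\nabla f(\theta)$ exactly. An *$(N,r)$-estimator* receives $N$ independent draws from $\pi_f$, together with evaluations at them. It then requests at most $N$ further evaluations in total, in $r$ batches. The points in a batch may depend on the draws, on earlier batches and on independent random numbers. All other computation is unrestricted.

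An estimator is *accurate* if, for every $f\in\mathcal F_\delta$, it is within 1 of $\ln m_f$ with probability at least $2/3$.

### 2.3. Discussion of existing theory

With no limit on batches, polynomially many evaluations suffice (Ge et al., 2020). Parallel samplers reach polylogarithmic or logarithmic depth (Anari et al., 2024; Zhou and Sugiyama, 2025), and Dogariu (2026) proves sharp lower bounds for parallel sampling. In that setting the algorithm is not given posterior draws. Draws matter for lower bounds, because the posterior mean and covariance can expose the hidden directions used in arguments of the type introduced by Nemirovski (1994).

For estimators based on draws, Chatterjee and Diaconis (2018), Block and Shetty (2026) and Micaletto (2026) relate sample size to the overlap between a target and a proposal. Eldan (2011) shows that polynomially many uniform points do not determine the volume of a convex body. These lower bounds do not allow evaluations at freely chosen points.

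Baliga (2026) shows that learning a well-conditioned log-concave distribution in total variation takes $\exp(\Theta(\sqrt q\ln q))$ draws. Already with one batch, the algorithm below costs much less than learning the posterior.

## 3. A new approach

### 3.1. A path along which exact draws are free

Let $\theta\sim\pi_f$, $t\sim U(0,1)$ and $z\sim N(0,I_q)$ be independent, and put

$$x=t\theta+\sqrt{t(1-t)}\,z. \tag{1}$$

Föllmer's entropy formula (Föllmer, 1985; Lehec, 2013), a form of de Bruijn's identity, states that the Kullback–Leibler divergence of $\pi_f$ from $\varphi_q$ equals $\mathcal I/2$, where

$$\mathcal I=E\big|E[\nabla f(\theta)\mid t,x]\big|^2.$$

Consequently,

$$\ln m_f=Ef(\theta)-\mathcal I/2. \tag{2}$$

Related identities are used to compute likelihoods in diffusion models (Kong et al., 2023).

Given $(t,x)$, the density of $\theta$ is proportional to $\exp\{f(\theta)-|\theta-x|^2/(2(1-t))\}$. This law is reversible for the diffusion

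$$dY_\tau=\{x-Y_\tau+(1-t)\nabla f(Y_\tau)\}\,d\tau+\sqrt{2(1-t)}\,dB_\tau,\qquad Y_0=\theta. \tag{3}$$

The posterior draw therefore starts (3) in equilibrium. The function $\mathcal C(\tau)=E\langle\nabla f(Y_0),\nabla f(Y_\tau)\rangle$ equals $\mathcal I$ plus a mixture of decaying exponentials, so $\mathcal I$ can be extrapolated from a short interval $[0,T]$.

### 3.2. Extrapolated TI algorithm

Choose $T>0$ and integers $S,M,J$, with $M$ a multiple of $S$. Put $h=T/M$ and $z_0=e^{-(1-\delta)T/S}$. With $\mathsf T_S$ the Chebyshev polynomial of degree $S$, define

$$P(z)=\sum_{s=0}^Sa_sz^s=\frac{\mathsf T_S(2z/z_0-1)}{\mathsf T_S(2/z_0-1)}.$$

**ETI Algorithm.** Carry out steps 1–4 in parallel for $J$ posterior draws $\theta$.

1. Generate $(t,x)$ by (1), and independent $\xi_1,\dots,\xi_M\sim N(0,I_q)$. Set $g_i^{(0)}=\nabla f(\theta)$ for $0\le i\le M$.
2. For $k=1,\dots,r$, set $Y_0^{(k)}=\theta$ and compute
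$$Y_{i+1}^{(k)}=Y_i^{(k)}+h\{x-Y_i^{(k)}+(1-t)g_i^{(k-1)}\}+\sqrt{2(1-t)h}\,\xi_{i+1}.$$
Then obtain all the $g_i^{(k)}=\nabla f(Y_i^{(k)})$ in batch $k$.
3. Put $\eta_i=\sqrt{(1-t)h/2}\,(g_i^{(r)}-g_i^{(r-1)})$ and
$$w=\exp\sum_{i<M}\big(\langle\eta_i,\xi_{i+1}\rangle-|\eta_i|^2/2\big).$$
4. Compute $V=f(\theta)-\frac w2\sum_{s=0}^Sa_s\langle\nabla f(\theta),g^{(r)}_{sM/S}\rangle$.
5. Estimate $\ln m_f$ by the average of the $J$ values of $V$.

**Remark 3.1.** Step 2 is the Picard iteration of parallel sampling (Shen and Lee, 2019; Anari et al., 2024), and Chebyshev acceleration is classical (Golub and Varga, 1961). Extrapolation magnifies errors exponentially in $S$. Step 3 is therefore essential, because it removes the bias of the unfinished iteration exactly.

## 4. Theoretical properties

### 4.1. What posterior draws save

**Theorem 4.1.** *Suppose Assumption 1 holds. Let $q\ge3$, $0<\varepsilon\le1$, $\ell=\ln(q/\varepsilon)$ and $1\le r\le\ell$. With tuning parameters that depend only on $(q,\varepsilon,r,\delta)$, the ETI algorithm is an $(N,r)$-estimator with*

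$$\ln N\le C\ell^2q^{1/(2r+1)}/r,$$

*and its error is at most $\varepsilon$ with probability at least $2/3$.*

**Theorem 4.2.** *For each $\delta\in(0,1)$ there is $c>0$ such that, if $r\ge1$ and $2\le N\le\exp(c^rq)$, no $(N,r)$-estimator that is denied the posterior draws is accurate.*

**Remark 4.1.** Theorem 4.2 is the benchmark for Theorem 4.1. Its proof adapts the chain of hidden directions of Nemirovski (1994), with smooth gates in the manner of Carmon et al. (2020).

### 4.2. What posterior draws cannot save

The next theorem is the main result.

**Theorem 4.3.** *There is an absolute constant $q_0$ with the following property. Let $q\ge q_0$, $1/\ln q\le\delta<1$, $r\ge1$ and*

$$q\le N\le\exp(q^{1/(500r)}).$$

*For every $(N,r)$-estimator $\widehat{\ln m}$ there is an infinitely differentiable $f\in\mathcal F_\delta$ such that*

$$P\big(|\widehat{\ln m}-\ln m_f|\ge q^{1/(500r)}\big)>1/3.$$

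*This remains true if every evaluation returns all derivatives of $f$.*

**Remark 4.2.** The proof hides one term of the log kernel behind a chain of gates built from Gaussian random fields. In $r$ batches, this term can be seen only in small neighborhoods of the draws. Within those neighborhoods, certain correlations between its components act like random constants. Lemma A.4 uses this to change the marginal likelihood while leaving the law of everything visible almost unchanged.

Gaussian field perturbations appear in the learning lower bounds of Baliga (2026). Decoupling the draws through concentration of the normalizing constant follows Eldan (2011) and the planting argument of Achlioptas and Coja-Oghlan (2008).

Let $r^*(N)$ be the least $r\ge1$ for which an accurate $(N,r)$-estimator exists.

**Corollary 4.4.** *Fix $\delta\in(0,1)$. For all large $q$ and all $N\ge q^C$,*

$$\frac{\ln q}{500\ln\ln N}<r^*(N)\le\left\lceil\frac{\ln q}{\ln(\ln N/\ln q)}\right\rceil.$$

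*In particular, for $q^{\ln q}\le N\le e^q$,*

$$\frac1{500}\,\frac{\ln q}{\ln\ln N}<r^*(N)\le3\,\frac{\ln q}{\ln\ln N}.$$

The lower bound is Theorem 4.3. For the upper bound, write $N=q^A$ and take $r=\lceil\ln q/\ln A\rceil$ in Theorem 4.1. The logarithm of the cost is then at most $C\sqrt A\ln A\ln q$, which is below $A\ln q$ for large $A$. The last display uses $A\ge\sqrt{\ln N}$.

## 5. Examples

### 5.1. Estimators covered by the lower bound

Take the prior $N(0,2I_q)$. For $\delta\le1/2$, each kernel in Assumption 1 then has a log-concave likelihood, and evaluating it is equivalent to evaluating $f$.

TI-LWY and SS-LWY use one batch, whatever the grid or reparameterization. So do the one-block estimator of Chib and Jeliazkov (2001) and bridge sampling with any proposal fitted to the posterior output (Meng and Wong, 1996). The estimators of Gelfand and Dey (1994) and McEwen et al. (2021) need no batch at all. By Theorem 4.3, none of these methods is accurate at polynomial cost when supplied with independent draws.

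### 5.2. A model covered by the upper bound

Consider a logit model with design matrix $X$ and prior $N(0,s^2I_q)$. The Hessian of the negative log posterior lies between $s^{-2}I_q$ and $(s^{-2}+\|X\|^2/4)I_q$. Once the mode is known, Theorem 4.1 applies whenever $s\|X\|$ stays bounded. The posterior need not be approximately normal.

## 6. Concluding remarks

For well-conditioned log-concave posteriors, independent draws reduce the worst-case cost at a fixed number $r$ of batches from exponential in $q$ to $\exp(q^{\Theta(1/r)})$. They cannot make it polynomial.

Several limitations remain. The exponents $1/(500r)$ and $1/(2r+1)$ agree only up to a constant factor. At polynomial cost, the bounds on the number of batches differ by a factor of order $\ln\ln q$. The lower bound is a worst-case statement for very large $q$. It does not preclude good performance on particular models, and it does not cover the extra information in a long unthinned chain. No claim is made that ETI is competitive at moderate $q$.

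## Appendix A

### A.1. Proof of Theorem 4.1

Take

$$T=c_0rq^{-1/(2r+1)},\quad S=\lceil C_1\ell^2/T\rceil,\quad M=S\lceil e^{C_2S}\rceil,\quad J=\lceil e^{C_2S}\rceil,$$

where $c_0$ is small and then $C_1,C_2$ are large. Thus $T\le\ell\le S$, and the number $Jr(M+1)$ of evaluations obeys the stated bound. Since $|f(\theta)|\le\delta|\theta|^2/2$, we have $Ee^{c|\theta|^2}\le e^{Cq}$.

*Extrapolation error.* A density whose negative logarithm has Hessian at least $\lambda I$ has Poincaré constant at most $1/\lambda$ (Bakry et al., 2014). Hence (3) has spectral gap at least $1-\delta$. Applying the spectral theorem given $(t,x)$ and averaging yields

$$\mathcal C(\tau)=\mathcal I+\int_{[1-\delta,\infty)}e^{-\lambda\tau}\rho(d\lambda),$$

where $\rho\ge0$ has mass at most $E|\nabla f(\theta)|^2\le Cq$.

The inequality $\mathsf T_S(1+y)\ge\frac12(1+\sqrt{2y})^S$ gives $|P|\le2e^{-c\sqrt{ST}}$ on $[0,z_0]$. Since $P(1)=1$,

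$$\Big|\sum_sa_s\mathcal C(sT/S)-\mathcal I\Big|\le Cqe^{-c\sqrt{ST}}\le\varepsilon/2.$$

All roots of $P$ are positive, so $\sum_s|a_s|=|P(-1)|\le\mathsf T_S(2e+1)\le13^S$.

*Discretization error.* Each $\eta_i$ depends only on $(t,x,\theta,\xi_1,\dots,\xi_i)$. After reweighting by $w$, the vectors $\xi_{i+1}-\eta_i$ are therefore independent standard normal, and independent of $(t,x,\theta)$. Substitution in step 2 shows that $Y^{(r)}$ is then exactly the Euler scheme for (3).

The drift in (3) is 2-Lipschitz. By stationarity, increments over times at most $h$ have $L^2$ norm at most $C\sqrt{qh}$. Gronwall's inequality bounds the $L^2$ error of the scheme by $Ce^{2T}\sqrt{qh}$. Its contribution to the bias is at most $C13^Se^{2T}q\sqrt h\le\varepsilon/4$. By (2), $|EV-\ln m_f|\le\varepsilon/2$.

*Variance.* Put $d_i^{(k)}=|g_i^{(k)}-g_i^{(k-1)}|$. Step 2 gives

$$d_i^{(1)}\le|Y_i^{(1)}-\theta|,\qquad d_i^{(k+1)}\le h\sum_{l<i}d_l^{(k)}. \tag{4}$$

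The $j$-fold iterate of the summation operator is a convolution with total mass at most $T^j/j!$. By Young's inequality,

$$\mathcal A:=\sum_{i<M}|\eta_i|^2\le\frac{\Lambda^2}{2M}\sum_{i<M}\frac{|Y_i^{(1)}-\theta|^2}{T},\qquad\Lambda:=\frac{T^r}{(r-1)!}\le r(ec_0)^rq^{-r/(2r+1)}.$$

The vector $Y_i^{(1)}-\theta$ is $(1-(1-h)^i)(x-\theta)$ plus a conditionally normal vector with covariance at most $2TI_q$. The squared coefficient is at most $T$. Thus $E\exp(c|Y_i^{(1)}-\theta|^2/T)\le e^{Cq}$. For small $c_0$, Jensen's inequality gives $Ee^{28\mathcal A}\le e^{Cq\Lambda^2}\le e^{CS}$.

The variable $\exp(8\sum\langle\eta_i,\xi_{i+1}\rangle-32\mathcal A)$ has mean one. By Cauchy–Schwarz, $Ew^4\le(Ee^{28\mathcal A})^{1/2}\le e^{CS}$. Summing (4) over $k$ bounds the $L^8$ norm of $g_i^{(r)}$ by $Ce^{2T}\sqrt q$. Hence $EV^2\le e^{CS}$, with $C$ independent of $C_2$. Chebyshev's inequality completes the proof. ∎

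### A.2. A lemma on gates

Fix three smooth functions:

- $\chi:\mathbb R\to[0,1]$ is 0 on $(-\infty,1/4]$ and 1 on $[1/2,\infty)$.
- $\psi:\mathbb R\to[0,1]$ is 1 on $[1/2,2]$ and 0 outside $[1/4,4]$.
- $\tau$ is odd and nondecreasing, equals the identity on $[-1,1]$, is constant on $[2,\infty)$, and satisfies $|\tau(z)|\le\min(|z|,2)$.

Let $B\ge2$, $\sigma_{i+1}=\sigma_i/B$ and $\sigma_r\ge1$. For $z\in\mathbb R^r$ and $y\in\mathbb R$, define $\Pi_i(z)=\prod_{l\le i}\chi(z_l/\sigma_l)$, with $\Pi_0=1$, and

$$\Phi(z,y)=\sum_{i=1}^r\Pi_{i-1}(z)\,B\sigma_i^2\,\tau\!\left(\frac{z_i}{B\sigma_i}\right)+\Pi_r(z)\,y.$$

We call gate $i$ *closed* when $z_i<\sigma_i/4$. Near such a point, $\Phi$ does not involve $z_{i+1},\dots,z_r$ or $y$. On $\mathcal O=\prod_i[\sigma_i/2,B\sigma_i]$ we have $\Phi=\sum\sigma_iz_i+y$. Everywhere, $\Phi\le\sum\sigma_iz_i^++|y|$.

**Lemma A.1.** *For $|y|\le\sigma_r^2/B$,*

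$$|\Phi|\le CB\sigma_1^2,\quad|\nabla_z\Phi|\le C\sigma_1,\quad\|\nabla_z^2\Phi\|\le C/B,\quad|\nabla\Pi_r|\le C/\sigma_r.$$

*If $z\sim N(0,I_r)$ and $\mu_G=\exp(\sum\sigma_i^2/2)$, then*

$$Ee^{\sum\sigma_iz_i^+}\le C\mu_G,\qquad E\big[e^{\sum\sigma_iz_i^+};z\notin\mathcal O\big]\le C\mu_Ge^{-\sigma_r^2/8}.$$

*Proof.* The terms behind gate $i$ have total size at most $C\sigma_i^2/B$. Hence $|\partial_i\Phi|\le C\sigma_i$, $|\partial_i^2\Phi|\le C/B$, and $|\partial_l\partial_i\Phi|\le C\sigma_i/\sigma_l$ for $l<i$. The absolute row sums of the Hessian are therefore at most $C/B$. The remaining bounds in the first display follow by summing geometric series.

For the second display, use independence, $Ee^{\sigma z^+}\le1+e^{\sigma^2/2}$, and $E[e^{\sigma z^+};z\notin[\sigma/2,B\sigma]]\le1+2e^{3\sigma^2/8}$. ∎

### A.3. Proof of Theorem 4.2

Let $B$ be a large constant, $\sigma_i=\sqrt qB^{-i}$ and $y_0=\sigma_r^2/B$. Let $A$ have uniformly random orthonormal rows $A_1,\dots,A_r$, and put

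$$f_\pm(\theta)=\psi(|\theta|/\sqrt q)\,\Phi(A\theta,\pm y_0).$$

By Lemma A.1, $\|\nabla^2f_\pm\|\le C/B\le\delta$. If the constant $c$ in the theorem is small, then $r\le q/2$ and $\sigma_r^2/\ln N$ exceeds any prescribed constant.

The radial cutoff acts only on a set of normal probability at most $2e^{-q/4}$, and $|\Phi|\le Cq/B$. Lemma A.1 thus gives $|\ln m_{f_\pm}-\ln\mu_G\mp y_0|\le1$. The two log marginal likelihoods differ by more than 2 and do not depend on $A$.

Run the estimator with batch $k$ answered using only the first $k$ summands of $\Phi$. Its points in batch $k$ then involve only $A_1,\dots,A_{k-1}$. For such a point with $|\theta|\le4\sqrt q$, the spherical cap bound gives $P(\langle A_k,\theta\rangle\ge\sigma_k/4)\le e^{-\sigma_k^2/1024}$. So, with probability at least $0.9$, every answer is correct for both signs. Accuracy would put the output of this run in each of two disjoint intervals with probability at least $2/3-0.1$, which is impossible. ∎

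### A.4. Three more lemmas

Write $K_\lambda(x,x')=e^{-\lambda|x-x'|^2/2}$. The first lemma collects standard Gaussian estimates.

**Lemma A.2.** *(i) Let $G$ consist of at most $q$ independent centered Gaussian fields on $\mathbb R^q$, each with covariance $\sum_iw_iK_{\lambda_i}$. Suppose $w_i\ge0$, $\sum w_i\le w$, $\lambda_i\le\lambda$ and $\lambda\ge2$. With probability at least $1-e^{-q}$,*

$$\|\nabla^jG(x)\|\le C(w\lambda^jq\ln\lambda)^{1/2}\qquad(|x|\le3,\ 0\le j\le3).$$

*(ii) Let $X,X'$ be centered Gaussian vectors in $\mathbb R^d$ whose covariances differ entrywise by at most $\epsilon$. If all first and second partial derivatives of $\Psi$ are bounded by $A\ge1$, then*

$$|\ln Ee^{\Psi(X)}-\ln Ee^{\Psi(X')}|\le d^2A^2\epsilon.$$

*Proof.* For (i), index the derivatives by $x$, the $j$ unit directions and a unit combination of the components. This takes at most $5q$ bounded coordinates. The spectral measure of $K_\lambda$ is $N(0,\lambda I)$, so the resulting process has standard deviation at most $C(w\lambda^j)^{1/2}$ and $L^2$-Lipschitz constant at most $C(w\lambda^{j+1})^{1/2}$. Dudley's entropy bound controls its expected supremum, and the Borell–TIS inequality controls the tail (Adler and Taylor, 2007).

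For (ii), interpolate the covariances linearly. The derivative of $Ee^\Psi$ is $\frac12\sum_{i,j}\dot\Sigma_{ij}E[(\Psi_{ij}+\Psi_i\Psi_j)e^\Psi]$, whose absolute value is at most $d^2A^2\epsilon\,Ee^\Psi$. ∎

The second lemma lets finitely many noisy values determine an exact evaluation.

**Lemma A.3.** *For $q\ge3$ and $0<h<q^{-2}$, there are at most $(C/h)^q$ sites $z$, with repetitions allowed, and smooth functions $w_z$ such that the following hold on $\{|x|\le2\}$:*

1. *The support of $w_z$ is within distance $qh$ of $z$, and each point belongs to at most $q^C$ supports.*
2. *$\|\nabla^jw_z\|\le q^Ch^{-j}$ for $j\le2$.*
3. *$\sum_zw_z(x)p(z)=p(x)$ for every polynomial $p$ of degree at most two.*

*Proof.* Translate the cubic grid of side $h$ by $jh(1,\dots,1)/(q+1)$, for $0\le j\le q$. Each coordinate of a point is closer than $h/(2q+2)$ to the walls of at most one grid. The point therefore lies at least that deep in a cube of some grid.

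Give each cube a product bump that is supported in its interior and equals one at such points. Divide by the sum of all bumps, which lies in $[1,q+1]$. Multiply each normalized bump by the Lagrange basis for quadratic interpolation at $x_0$, $x_0\pm he_i$ and $x_0+he_i+he_j$ ($i<j$), where $x_0$ is the center of the cube. These products, for cubes meeting the ball, are the $w_z$. ∎

The third lemma is the source of the ambiguity in the marginal likelihood. For a large integer $L$, put

$$D=L^3,\qquad a=L^{-8},\qquad\eta=L^{-9},\qquad t_k=k\eta\quad(|k|\le2L^{12}).$$

There are $n\le5L^{12}$ indices $k$. Note that $|t_k|\le2D$, $an\le5L^4$ and $\sum t_k^2\le20L^{18}$.

Let $\zeta_k\sim N(0,1)$ and $\zeta'\sim N(0,L^{24})$ be independent. Put $\zeta_*=\zeta'+\sum t_k\zeta_k$, whose variance $v$ is at most $2L^{24}$. For $\beta\in[0,1]$, let $\Xi$ be the *unordered* list of those numbers $\zeta_k-\beta$ that lie in $[-D,D]$. Define

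$$U=\zeta_*+a\,\#\{k:\zeta_k-\beta>D\},\qquad M_\beta(\cdot)=e^{-v/2}E\big[e^U;(\Xi,U)\in\cdot\,\big].$$

**Lemma A.4.** *For large $L$, the total variation norm of $e^LM_1-M_0$ is at most $e^{-cL^5}$.*

*Proof.* Fix a measurable function $g$ of lists with $|g|\le1$, and let $b=1+i\omega$ with $\omega$ real. Completing squares gives

$$\int e^{i\omega U}g(\Xi)\,dM_\beta=e^{(b^2-1)v/2}\,\Gamma(\beta), \tag{5}$$

where

$$\Gamma(\beta)=\int g\big(\{x_k:|x_k|\le D\}\big)\,e^{ba\#\{k:x_k>D\}}\prod_k\varphi(x_k+\beta-bt_k)\,dx.$$

The function $\Gamma$ is entire, and $\int|\varphi(x+z)|\,dx=e^{(\operatorname{Im}z)^2/2}$. For real $\beta$, the modulus of (5) is thus at most $\exp(5L^4-\omega^2L^{24}/2)$. Its integral over $|\omega|>L^{-9}$ is at most $e^{-cL^6}$.

Now let $|\omega|\le L^{-9}$, and let $\beta$ be complex and within $10L^{-4}$ of $[0,1]$. The same identity bounds the integral of the modulus of the integrand by $e^{CL^4}$.

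The factor multiplying the normal densities is symmetric in the $x_k$. Replacing $\beta$ by $\beta+b\eta$ therefore amounts to deleting the density with $t_k=2D$ and inserting one with $t_k=-2D-\eta$. Each has total integral one. Apart from absolute mass $e^{-cD^2}$, the deleted density lies on $x>D$, where it contributes the factor $e^{ba}$. Likewise, the inserted density lies on $x<-D$, where it contributes the factor one. Since $a=L\eta$, the function $\Gamma_*(\beta)=e^{L\beta}\Gamma(\beta)$ satisfies

$$|\Gamma_*(\beta+b\eta)-\Gamma_*(\beta)|\le e^{-cL^6}. \tag{6}$$

We next show that this near-periodicity forces near-constancy. Fix $\beta_0\in[0,1]$, put $m=L^5$, and let $\phi(z)=\Gamma_*(\beta_0+zb\eta)-\Gamma_*(\beta_0)$. On $|z|\le8m$ we have $|\phi|\le e^{CL^4}$. By (6), $|\phi|\le me^{-cL^6}$ at $0,1,\dots,m$.

For $|z|\le1$, the coefficients $\binom zj$ have modulus at most one. Newton's forward formula therefore bounds the polynomial interpolating $\phi$ at these nodes by $2^{m+1}me^{-cL^6}$. Hermite's contour formula on the circle of radius $8m$ bounds the remainder by $2e^{CL^4}(2/7)^{m+1}$.

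Taking $z=1/b$ gives $|\Gamma_*(\beta_0+\eta)-\Gamma_*(\beta_0)|\le e^{-cL^5}$. Summing $1/\eta$ such steps yields

$$|e^L\Gamma(1)-\Gamma(0)|\le e^{-cL^5}.$$

Because $U$ contains the independent normal term $\zeta'$, the measure $e^LM_1-M_0$ has a continuous density in $U$ whose values are signed measures on lists. Fourier inversion and a supremum over $g$ bound the total variation norm of this density by $e^{-cL^5}$ at each point. Integrate over $|U|\le3v$. The remaining mass is at most $e^{CL^4-cv}$, because weighting by $e^{\zeta_*-v/2}$ gives $\zeta_*$ the law $N(v,v)$. ∎

### A.5. Proof of Theorem 4.3

Put $L=\lfloor q^{1/(200r)}\rfloor$. For large $q$, the hypotheses give

$$L\ge(\ln N)^2\ge(\ln q)^2,\qquad r\le L,\qquad L/3\ge q^{1/(500r)}.$$

Call a quantity *negligible* if it is $O(e^{-p\sqrt L})$ for every fixed $p$. It remains so after multiplication by a fixed power of $Nq$. All limits are as $q\to\infty$, uniformly in $r$, $N$ and the estimator.

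We construct two random functions $f$, indexed by $\beta\in\{0,1\}$. Their log marginal likelihoods will differ by $L+o(1)$, while the laws of the estimate will be $o(1)$ apart in total variation.

**Step 1: Construction.** The Lagrange weights for extrapolating from the nodes $\lambda_i=Li^2$, $1\le i\le L$, to zero are

$$\alpha_i=\frac{2(-1)^{i-1}(L!)^2}{(L-i)!\,(L+i)!}.$$

They satisfy $|\alpha_i|\le2$ and $\sum\alpha_ip(\lambda_i)=p(0)$ whenever $\deg p<L$. Taylor's formula therefore gives

$$\Big|\sum_i\alpha_iK_{\lambda_i}(x,x')-1\Big|\le2L/L!\qquad\text{if }|x-x'|\le4L^{-2}. \tag{7}$$

Let $\Sigma$ be the covariance matrix of $\zeta=(\zeta_*,(\zeta_k))$ from Lemma A.4. Put $\Sigma_0=2\operatorname{diag}(v,1,\dots,1)$, so that $\Sigma\preceq\Sigma_0$. Let $H=(H_*,(H_k))$ be a centered Gaussian field with matrix covariance

$$\sum_i(\alpha_i\Sigma+|\alpha_i|\Sigma_0)K_{\lambda_i}. \tag{8}$$

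Each coefficient matrix is positive semidefinite, so this field exists. Independently, let $G_1,\dots,G_r$ be independent centered Gaussian fields with covariance $K_{L^7}$.

Apply Lemma A.3 with $h=\exp(-L^{2/3})$. For each scalar field, its *site value* at $z$ is its value there plus an independent $N(0,h^6)$ error. A tilde denotes the interpolant of the site values by the $w_z$. Any vector of distinct site values has covariance at least $h^6I$. Both $h$ and $h^{-C}e^{-cL}$ are negligible.

Take $B=L^{10}$ and $\sigma_r=L^{22}$, so that $\sigma_1\le L^{22r}\le q^{0.11}$. Define

$$R=\tilde H_*+a\sum_k\chi(\tilde H_k-\beta),\qquad\bar R=L^{32}\tau(R/L^{32}),\qquad F=\Phi(\tilde G,\bar R),$$

$$f(\theta)=\psi(|\theta|/\sqrt q)\,F(\theta/|\theta|).$$

This function is smooth and vanishes near the origin.

**Step 2: Curvature.** The following statements hold with probability $1-o(1)$. All site errors are at most $qh^3$. By Lemma A.2(i), all site values are at most $q$ in absolute value. Subtracting a Taylor quadratic and using Lemma A.3 shows that each interpolant is within $q^Ch$ of its field in $C^2$. On the unit sphere, Lemma A.2(i) then gives

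$$\|\nabla\tilde G\|\le L^4\sqrt q,\qquad\|\nabla(\tilde H_k)_k\|\le L^3\sqrt q,\qquad|\nabla\tilde H_*|\le L^{15}\sqrt q,$$

and the three second derivatives have norm at most $L^{16}\sqrt q$.

Since $a\sqrt n\le1$, the chain rule yields $|\nabla\bar R|\le CL^{15}\sqrt q$ and

$$\|\nabla^2\bar R\|\le C\big(L^{16}\sqrt q+aL^6q+L^{-32}L^{30}q\big)\le Cq/L^2.$$

Also $|\bar R|\le\sigma_r^2/B$. Lemma A.1 now gives $|F|\le q^{1/3}$, $|\nabla F|\le q/L^2$ and

$$\|\nabla^2F\|\le C\big(L^8q/B+\sigma_1L^{16}\sqrt q+L^{19}q/\sigma_r+q/L^2\big)\le Cq/L^2.$$

Thus $\|\nabla^2f\|\le C/L^2\le1/\ln q$, and $f\in\mathcal F_\delta$.

**Step 3: Decoupling the draws.** Let $\nu$ be the uniform probability on the unit sphere. Put $F^*=\sum\sigma_i\tilde G_i+R$ and $Z=\int e^{F^*}d\nu$. Let $\mu_\beta$ be the value of $Ee^{F^*(u)}$ when the interpolants are replaced by the original fields. It does not depend on $u$, and $\mu_\beta\ge\mu_G\ge1$.

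Call directions *separated* if their mutual distances are at least one. Covariances between separated directions are negligible, as are the changes of covariance caused by interpolation. By Lemma A.2(ii), separated $u_1,\dots,u_J$ with $J\le N$ satisfy

$$E\exp\sum_jF^*(u_j)=\mu_\beta^J(1+\text{negligible}). \tag{9}$$

For arbitrary $u,u'$ we have $Ee^{F^*(u)+F^*(u')}\le e^{\sqrt q}$. Indeed, $F^*(u)$ is a centered normal variable of variance at most $q^{1/4}$ plus a term in $[0,5L^4]$. Two independent uniform directions fail to be separated with probability at most $e^{-q/8}$. Hence $E(Z/\mu_\beta-1)^2$ is negligible.

We have $F=F^*$ when $\tilde G\in\mathcal O$ and $|R|\le L^{32}$. Moreover, $R$ is independent of $\tilde G$, and $Ee^{2|R(u)|}\le e^{CL^{25}}$. The negligible change in the variance of $\tilde G_i(u)$ affects only the constants in Lemma A.1. Therefore

$$E\int|e^F-e^{F^*}|\,d\nu\le C\mu_\beta e^{CL^{25}}\big(e^{-\sigma_r^2/8}+e^{-L^{32}}\big).$$

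The radial cutoff changes a mass of at most $e^{-cq}$. It follows that

$$\ln m_f=\ln\mu_\beta+o_P(1). \tag{10}$$

It also follows that, at an expected total variation cost of $o(1)$, we may give the $N$ draws directions with density $e^{F^*}/Z$ and independent radii distributed as $|N(0,I_q)|$.

Define a second joint law $Q_\beta$ as follows. Choose uniform directions $u_1,\dots,u_N$ conditioned on separation. Given them, reweight the law of the fields and site errors by $\exp\sum_jF^*(u_j)$ and normalize.

By (9), the two joint laws have density ratio $1+o(1)$ on the event that the directions are separated and $|Z/\mu_\beta-1|\le N^{-2}$. This event has probability $1-o(1)$ under the first law, because

$$P(|u_1-u_2|<1,\ Z\ge\mu_\beta/2)\le4e^{\sqrt q-q/8}.$$

We may therefore work under $Q_\beta$. In particular, the site values remain bounded by $q$ with probability $1-o(1)$. Given the directions, the gates are independent of $H$, and their law does not depend on $\beta$.

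**Step 4: The field $H$ is seen only near the draws.** To *read* a field at $u$ means to expose the site values whose $w_z$ have $u$ in their support. At the draws, read every field and call this batch 0. At a later evaluation with direction $u$, read $G_1,G_2,\dots$ in order and stop at the first closed gate. Read $H$ only if no gate is closed. The values read determine $F$ near $u$, and hence all derivatives of $f$.

Consider a direction $u$ in batch $s$ that is farther than $L^{-3}$ from every point at which $G_i$ was read before batch $s$. Condition on those readings, all the other fields, the draws and the estimator's random numbers. The weight defining $Q_\beta$ is measurable with respect to this information, and each location read is determined by earlier readings.

Thus $\tilde G_i(u)$ has the usual conditional normal law. Its variance is at most 2 and its mean is $\mathbf c^\top\mathbf K^{-1}\m x$, where $\m x$ lists the values read, $\mathbf K\succeq h^6I$ is their covariance, and $\mathbf c$ is their covariance with $\tilde G_i(u)$. The entries of $\mathbf c$ are at most $q^Ce^{-L/3}$, and there are at most $2Nq^C$ of them. The mean is therefore negligible when the site values are bounded by $q$. By a union bound, with probability $1-o(1)$ gate $i$ is closed at every such $u$, for all $i$ and $s$.

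Regard $H$ as field $r+1$. On this event, any field $i>s$ is read in batches $0,\dots,s$ only within $sL^{-3}$ of some $u_j$. This is clear for $s=0$. If field $i>s$ is read at $u$ in batch $s\ge1$, gate $i-1$ is not closed there. So $u$ is within $L^{-3}$ of an earlier reading of field $i-1$, and the induction hypothesis applies because $i-1>s-1$.

In particular, $H$ is read only within $rL^{-3}\le L^{-2}$ of the draws. Abort the run if a reading of $H$ is requested elsewhere.

**Step 5: Replacing $H$ locally.** On the ball of radius $2L^{-2}$ about $u_j$, replace $H$ by

$$\zeta^{(j)}+W^{(j)}(\cdot).$$

Here $\zeta^{(j)}\sim N(0,\Sigma)$ is constant on the ball, $W^{(j)}$ is centered Gaussian with covariance $\Sigma_0\sum_i|\alpha_i|K_{\lambda_i}$, and all of these are independent. Keep the site errors and the form of the weight.

By (7) and (8), covariances within a ball change by at most $q^Ce^{-cL}$. The same holds between balls, which are at least $1/2$ apart.

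Given everything except $H$ and its site errors, the sequence of values read from $H$ has a density. It is the Gaussian density at the sites selected by that sequence, multiplied by the normalized weight. The dimension is at most $2Nq^C$, and the covariance eigenvalues are at least $h^6$. For sequences bounded by $q$, the two Gaussian log densities thus differ negligibly. So do the logarithms of the normalizers, by Lemma A.2(ii). The replacement therefore changes the law of the output by $o(1)$.

**Step 6: The local observations do not reveal $\beta$.** Consider one ball and omit its index. Interpolation preserves constants, so $\tilde H=\zeta+\tilde W$. The components of $\tilde W$ are independent, and the $\tilde W_k$ are identically distributed with variance at most $5L$. With $(\Xi,U)$ as in Lemma A.4, put

$$R^\circ(u)=U+\tilde W_*(u)+a\sum_{k:\,|\zeta_k-\beta|\le D}\chi\big(\zeta_k-\beta+\tilde W_k(u)\big).$$

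Then $R=R^\circ$ near $u$ provided that $|\tilde W_k(u)|\le D/2$ for every omitted $k$.

Consider the experiment that uses $R^\circ$ in place of $R$, both in the answers and in the weight. Given $\zeta$, the omitted $\tilde W_k$ are independent of the entire run and keep their original law. The proviso thus fails at a given evaluation with probability at most $2ne^{-cL^5}$. Since $|R-R^\circ|\le5L^4$, the normalizers for each ball agree up to a factor $1+O(ne^{5L^4-cL^5})$. When the proviso holds at all evaluations, including those at the draws, the two runs and their weights coincide. This last replacement again changes the law of the output by $o(1)$.

The function $R^\circ$ is obtained from $(\Xi,U)$ by attaching independent, identically distributed fields to the entries of $\Xi$ and adding $\tilde W_*$. This operation does not involve $\beta$. The weight $e^{R^\circ(u_j)}$ is the product of $e^U$, the independent factor $e^{\tilde W_*(u_j)}$, and a factor in $[1,e^{5L^4}]$ determined by the list and its attached fields.

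Now $M_0$ has mass at least one, and $e^{5L^4-cL^5}$ is negligible. Lemma A.4 therefore has two consequences.

- The normalized laws of $R^\circ$ for $\beta=0$ and $\beta=1$ are a negligible distance apart. The $N$ balls are independent, and everything else has the same law in both models. So the output laws are $o(1)$ apart.
- The normalizers for one ball have ratio $e^L(1+o(1))$. By Lemma A.2(ii) and the preceding comparison, each equals $(1+o(1))\mu_\beta/\mu_G$. So $\ln\mu_0-\ln\mu_1=L+o(1)$.

By (10), under one of the two models the error is at least $L/3$ with probability at least $1/2-o(1)$. Step 2 and averaging then give a smooth $f\in\mathcal F_\delta$ for which this probability exceeds $1/3$. ∎
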